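# THE LAST TURNING POINT OF A KERNEL PLOT AS A BANDWIDTH FOR THE EXTREME VALUE INDEX

Claude

*Autonomous unpublished manuscript*

Kernel-type estimators of the extreme value index give a smooth plot against the bandwidth. We study the rule that follows this plot downward from a starting bandwidth and stops where it first changes direction. For kernels proportional to $(1-x^2)^p$ and any real index, the rule attains the error of the best bandwidth up to a factor that is bounded in probability. This requires first-order regularity of the quantile function and a shape condition on the bias, of which convexity in the logarithm of the bandwidth is a special case. For a positive index, the Csörgő–Deheuvels–Mason estimator and a local index that is convex or concave on the logarithmic scale, we also find the critical order below which the moments of the error have the optimal rate. It is twice the persistence exponent of a stationary Gaussian process. It exceeds 1 for every kernel in the family, equals 5 for the Epanechnikov kernel, and is at most 15/8 from the triweight kernel onward.

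*Key words and phrases.* Extreme value index, bandwidth selection, shape constraint, persistence exponent.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from a distribution $F$ on $(0,\infty)$ with extreme value index $\gamma$. Estimators of $\gamma$, starting with that of Hill (1975), use a fraction $h$ of the largest observations, and in practice $h$ is often read off a plot. Csörgő, Deheuvels and Mason (1985) smoothed Hill's estimator with a kernel. Groeneboom, Lopuhaä and de Wolf (2003), GLW for short, added a second term to this "positive part" and obtained an estimator for all real $\gamma$. They stress the smoothness of its plot. To select $h$, they bootstrap the difference between the biweight and triweight estimators, and they report that the weak point of this procedure is the estimation of a second-order parameter.

For the positive part, this difference is exactly one seventh of the slope of the triweight plot against $\log h$; see (2.3). This suggests a question. *Can one dispense with the bootstrap, and simply take the bandwidth at which the plot turns for the last time?* Given a starting bandwidth $\bar h\in[2/n,1)$, we define

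$$\hat h=\inf\{h\in[2/n,\bar h]:\ u\mapsto\hat\gamma_{n,u}\text{ is monotone on }[h,\bar h]\}.\tag{1.1}$$

The rule involves no critical value, resampling or variance estimate. Let $\gamma_h$ be the deterministic counterpart of $\hat\gamma_{n,h}$. We measure the rule against the oracle error

$$r_n=r_n(F)=\min_{0<h\le\bar h}\{|\gamma_h-\gamma|+(nh)^{-1/2}\}.\tag{1.2}$$

We show that $\hat\gamma_{n,\hat h}-\gamma=O_P(r_n)$ for all real $\gamma$, uniformly over families that satisfy a first-order condition and a shape condition on $\gamma_h$. The bias need not be regularly varying.

For the positive part we obtain risk bounds as well, assuming that the local index $\phi$ of Section 2 is suitably bounded and is convex or concave on the logarithmic scale. In this class, $r_n$ is a local minimax bound for all estimators, and the kernel turns out to be decisive. With the Epanechnikov kernel the mean squared error is $O(r_n^2)$. With the triweight kernel it is of larger order whenever $|\phi-\gamma|$ is regularly varying with positive index, although the mean absolute error is still $O(r_n)$. The reason is that a very smooth plot can stay monotone by chance for too long.

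Earlier adaptive methods are mainly of two kinds. Drees and Kaufmann (1998), Draisma, de Haan, Peng and Pereira (1999) and Danielsson, de Haan, Peng and de Vries (2001) estimate the optimal fraction consistently, for a fixed $F$ under second-order regular variation. Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025) avoid that assumption when $\gamma>0$, but lose a power of $\log n$ or $\log\log n$. Carpentier and Kim show that such a loss is unavoidable if only a power bound on the bias is available. Our results show that a shape condition removes it.

Stability of the plot is a familiar heuristic; see Berning (2015), and Belzile and Davison (2026) for a review of threshold selection. Fixing an auxiliary parameter at a stationary point is the principle of minimal sensitivity of Stevenson (1981), and the quasi-optimality criterion studied by Bauer and Reiß (2008) is related. We know of no earlier analysis of (1.1).

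Section 2 introduces the estimators and two lemmas. Section 3 treats the rate and the limit distribution for real $\gamma$. Section 4 links the risk of the positive part to a persistence exponent, which is evaluated or bounded in Section 5. Section 6 gives the lower bound.

## 2. The plot and its slope

Let $Q$ be the quantile function of $F$ and put $\Lambda(u)=\log Q(1-u)$. We assume throughout that $\Lambda$ is locally absolutely continuous, and that the local index $\phi(u)=-u\Lambda'(u)$ is positive and bounded on $(0,u_0]$ for each $u_0<1$. The kernel $K=K_p$ is the probability density on $[0,1)$ proportional to $(1-x^2)^p$, for an integer $p$. Thus $p=1,2,3$ give the Epanechnikov, biweight and triweight kernels. We write $M(z)=\int_0^1x^{z-1}K(x)\,dx$. A dot denotes the left derivative with respect to $\log h$, and $c,C$ are positive constants that may change from line to line.

Fix $\alpha>1/2$. A *weight* is a function $g$ that vanishes on $[1,\infty)$ and is, on $[0,1)$, a finite linear combination of powers $x^\beta$ with $\beta\ge\alpha\wedge1$. Put $Dg(x)=-xg'(x)$ on $[0,1)$, and

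$$\hat L_g(h)=\sum_{i=1}^{n-1}g\Big(\frac i{nh}\Big)\log\frac{X_{(n-i+1)}}{X_{(n-i)}},\qquad L_g(h)=\int_0^1g(x)\phi(hx)\frac{dx}x.$$

The function $L_g$ is continuous. If $g(1-)=0$, so is $\hat L_g$, and their derivatives in $\log h$ are $L_{Dg}$ and $\hat L_{Dg}$. With $g_\beta(x)=x^\beta K(x)$, the positive part and the full estimator of GLW are

$$\hat\gamma^{(\mathrm{pos})}_{n,h}=\hat L_{g_1}(h),\qquad \hat\gamma^K_{n,h}=\hat L_{g_1}(h)-\frac{\hat L_{Dg_\alpha}(h)}{\hat L_{g_\alpha}(h)}.\tag{2.1}$$

The symbol $\hat\gamma_{n,h}$ stands for either of them, with $p\ge1$ for the first and $p\ge2$ for the second. Their slopes are

$$\hat L_{Dg_1}\qquad\text{and}\qquad \hat L_{Dg_1}-\frac{\hat L_{D^2g_\alpha}}{\hat L_{g_\alpha}}+\Big(\frac{\hat L_{Dg_\alpha}}{\hat L_{g_\alpha}}\Big)^2.\tag{2.2}$$

Since $(xK_p)'=(2p+1)(K_p-K_{p-1})$, we have

$$h\frac d{dh}\hat\gamma^{(\mathrm{pos}),K_p}_{n,h}=(2p+1)\big(\hat\gamma^{(\mathrm{pos}),K_{p-1}}_{n,h}-\hat\gamma^{(\mathrm{pos}),K_p}_{n,h}\big).\tag{2.3}$$

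So for the positive part, $\hat h$ is the last crossing of two plots. For $p=3$ these are the two plots compared by GLW. For $p=1$ one of them is, up to rounding, the Hill plot.

Replacing $\hat L$ by $L$ in (2.1) defines $\gamma_h$, which is continuously differentiable. Let $N(h)=\hat\gamma_{n,h}-\gamma_h$, let $h_*$ be a minimizer in (1.2), and let $k_*=nh_*$. Our shape condition is the following.

(CS) There are $h_0<1$ and $\kappa\ge1$ such that $|\dot\gamma_u|\le\kappa|\dot\gamma_h|$ for $0<u\le h\le h_0$.

It holds with $\kappa=1$ if $\gamma_h$ is bounded and is convex or concave in $\log h$ on $(0,h_0]$.

**LEMMA 2.1.** *Suppose that $\gamma_h\to\gamma$ as $h\downarrow0$, that* (CS) *holds and that $\bar h\le h_0$. Then $|\gamma_h-\gamma|$ is nondecreasing on $(0,h_0]$,*

$$|\dot\gamma_h|\le\frac{\kappa}{2\sqrt{k_*}}\quad(h\le h_*),\qquad|\dot\gamma_h|\ge\frac1{2\kappa\sqrt{k_*}}\quad(h_*<h\le\bar h),\tag{2.4}$$

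*and $|\dot\gamma_{h_*}|=\frac12k_*^{-1/2}$ if $h_*<\bar h$. Put $\Delta=\sup_{h_*\le h\le\bar h}(h/h_*)^{1/4}|\dot N(h)|$. If $k_*\ge2$ and $\hat h>h_*$, then*

$$\hat h/h_*\le(2\kappa\sqrt{k_*}\,\Delta)^4,\qquad|\gamma_{\hat h}-\gamma_{h_*}|\le2\kappa\Delta.\tag{2.5}$$

PROOF. If $\dot\gamma$ vanishes at some point, then by (CS) it vanishes at all smaller ones. It therefore never changes sign, and $|\gamma_h-\gamma|$ has slope $|\dot\gamma_h|$. The first-order condition in (1.2) gives $|\dot\gamma_{h_*}|\le\frac12k_*^{-1/2}$, with equality if $h_*<\bar h$. Now (2.4) follows from (CS).

Let $\hat h>h_*\ge2/n$ and $y=\hat h/h_*$. If $|\dot\gamma_{\hat h}|>\Delta y^{-1/4}$, the plot would be strictly monotone in a neighborhood of $\hat h$ in $(0,\bar h]$, contradicting (1.1). Hence $|\dot\gamma_{\hat h}|\le\Delta y^{-1/4}$, and (2.4) gives the first bound in (2.5). For the second, (CS) gives $|\gamma_{\hat h}-\gamma_{h_*}|\le\kappa\Delta y^{-1/4}\log y\le2\kappa\Delta$. □

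Write $X_{(n-i+1)}=Q(1-U_{(i)})$ with uniform order statistics $U_{(i)}$, and set

$$\Gamma_n(u)=U_{(\lceil nu\rceil)},\qquad R_n(u)=\log\frac{\Gamma_n(u)}u,\qquad\xi_n=\sup_{0<u<1}\frac u{\Gamma_n(u)}.$$

By Daniels (1945), $P(\xi_n>y)=1/y$ for $y\ge1$. Summation and integration by parts give $\hat L_g(h)=\int\Lambda(\Gamma_n(hx))\,dg(x)$ and $L_g(h)=\int\Lambda(hx)\,dg(x)$. Here and below, such integrals are over $(0,1]$ and include a possible atom at 1. Consequently,

$$\hat L_g(h)-L_g(h)=-\int\int_0^{R_n(hx)}\phi(hxe^y)\,dy\,dg(x).\tag{2.6}$$

Fix $\varepsilon>0$ with $1/2+\varepsilon<\alpha\wedge1$, and let $I_g(h)=\int x^{-\varepsilon}|R_n(hx)|\,|dg|(x)$.

**LEMMA 2.2.** *For every $q\ge1$ and every weight $g$ there is a $C$ such that, for all $n$ and $0<v<1$,*

$$\Big\|\sup_{v\le u<1}|R_n(u)|\Big\|_q+\Big\|\sup_{v\le h<1}I_g(h)\Big\|_q\le C(nv)^{-1/2}.\tag{2.7}$$

*If $m\to0$ and $nm\to\infty$, then $-\sqrt{nm}\,R_n(my)$ converges weakly, locally uniformly in $y>0$, to $B(y)=\int_y^\infty z^{-1}dW(z)$, where $W$ is Brownian motion.*

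PROOF. With $U_{(n+1)}=1$, the variables $E_j=j\log(U_{(j+1)}/U_{(j)})$ are independent and standard exponential. Comparing harmonic sums with integrals, we get

$$R_n(u)=-\sum_{j=\lceil nu\rceil}^n\frac{E_j-1}j+d_n(u),\qquad|d_n(u)|\le C\min\{(nu)^{-1},(nu)^{-1/2}\}.$$

The inequalities of Doob and Marcinkiewicz–Zygmund give the bound for $R_n$. The bound for $I_g$ follows by Minkowski's inequality, because $\int x^{-1/2-\varepsilon}|dg|<\infty$. The last assertion is the invariance principle for sums of independent variables. □

## 3. Rate of convergence and limit distribution

Put $\nu=-(\gamma\wedge0)$. We consider a family $\mathcal F$ of distributions with bounded indices that satisfies the following condition.

(CF) Uniformly over $\mathcal F$, the functions $\phi$ and $1/\phi$ are bounded on compact subsets of $(0,1)$ and, as $u\downarrow0$,

$$\phi(u)\to\gamma\vee0,\qquad\sup_{1/2\le x\le1}|\phi(ux)/\phi(u)-x^\nu|\to0.$$

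When the positive part is used, (CF) also includes the requirement $\inf_{\mathcal F}\gamma>0$. For a single $F$, the two limits follow from conditions (CP1)–(CP3) of GLW.

For a weight $g$, define

$$V_g(s)=\int x^\nu B(e^sx)\,dg(x)=\int_0^\infty\Big(\int_{(0,ze^{-s}]}x^\nu\,dg(x)\Big)\frac{dW(z)}z.\tag{3.1}$$

The first expression shows that $V_g$ has continuous paths. Substituting $z=e^t$ in the second shows that $e^{s/2}V_g(s)$ is a moving average of white noise. It is therefore stationary and ergodic, and it is nondegenerate unless $g\equiv0$.

Let $V=V_f$, where $f=\gamma g_1$ for the positive part and

$$f=(\gamma\vee0)g_1-\frac{Dg_\alpha-\nu g_\alpha}{M(\alpha+\nu)}$$

for the full estimator. In the second case $f\not\equiv0$, since $Dg_\alpha$ vanishes at 1 to order exactly $p-1$ and the other terms to order $p$.

**LEMMA 3.1.** *Assume* (CF), *and let the $n$th sample come from $F_n\in\mathcal F$. Let $m=m_n\le h_0<1$ satisfy $k=nm\to\infty$. Then*

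$$\sup_{m\le h\le h_0}(h/m)^{1/4}\{|N(h)|+|\dot N(h)|\}=O_P(k^{-1/2}).\tag{3.2}$$

*If also $m\to0$ and $\gamma(F_n)\to\gamma$, then $\sqrt k\,(N(me^s),\dot N(me^s))$ converges weakly, locally uniformly in $s$, to $(V(s),V'(s))$. The process $Z(s)=e^{s/2}V'(s)$ is centered Gaussian, continuous, stationary, ergodic and nondegenerate. Moreover, $\gamma_h\to\gamma(F)$ as $h\downarrow0$, uniformly over $\mathcal F$.*

PROOF. Put $h_1=(1+h_0)/2$. Iterating the ratio condition in (CF), we find that for $h\le h_0$,

$$\phi(v)\le C\phi(h)\{1\vee(h/v)^\varepsilon\}\quad(v\le2h\wedge h_1),\qquad\phi(v)\ge c\phi(h)\quad(h/2\le v\le h).$$

Thus $L_g(h)/\phi(h)$ is bounded, and $L_{g_\alpha}(h)/\phi(h)$ is bounded away from zero. By dominated convergence,

$$L_g(h)/\phi(h)-\int_0^1g(x)x^{\nu-1}dx\to0\qquad(h\downarrow0),\tag{3.3}$$

uniformly over $\mathcal F$. For $g=g_1,g_\alpha,Dg_\alpha$ the integral equals $M(1+\nu)$, $M(\alpha+\nu)$ and $\nu M(\alpha+\nu)$, respectively. This proves the last assertion.

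By (2.7), with probability tending to 1 we have $\Gamma_n(h)\le2h\wedge h_1$ for all $h\in[m,h_0]$. The argument of $\phi$ in (2.6) then lies in $[hx/\xi_n,\,2h\wedge h_1]$, so that

$$|\hat L_g(h)-L_g(h)|/\phi(h)\le C\xi_n^\varepsilon I_g(h).$$

Apply (2.7) with $v=2^jm$, multiply by $2^{(j+1)/4}$ and sum over $j\ge0$. This gives the bound (3.2) for $(\hat L_g-L_g)/\phi$. The expressions (2.1) and (2.2) are smooth functions of the bounded quantity $\phi(h)$ and the ratios $\hat L_g/\phi$, with denominators bounded away from zero with probability tending to 1. Hence (3.2) follows.

Now let $h=me^s$, with $s$ in a compact set, and multiply (2.6) by $\sqrt k/\phi(h)$. By Lemma 2.2 and (CF), the part with $x>\delta$ converges to the corresponding part of (3.1), jointly for finitely many weights. By the preceding bounds, the remaining part is $O_P(1)\int_{(0,\delta]}x^{-1/2-\varepsilon}|dg|$. Letting $\delta\downarrow0$ gives the limit $V_g$.

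The delta method and (3.3) now show that $\sqrt k(N,\dot N)$ converges to $(V_f,V_{\tilde f})$ for some weight $\tilde f$. Since $N$ is an integral of $\dot N$, we have $V_{\tilde f}=V'$. Finally, $V'$ is nondegenerate, because $\operatorname{Var}V(s)=e^{-s}\operatorname{Var}V(0)$ is not constant. □

**THEOREM 3.1 (Oracle rate).** *Suppose that $\mathcal F$ satisfies* (CF), *and* (CS) *with common $\kappa$ and $h_0$. Let $\bar h=\bar h_n\le h_0$ and $n\bar h\to\infty$. Then, uniformly over $\mathcal F$,*

$$\log(\hat h/h_*)=O_P(1),\qquad\hat\gamma_{n,\hat h}=\gamma_{h_*}+O_P(k_*^{-1/2}).$$

*In particular, $\hat\gamma_{n,\hat h}-\gamma=O_P(r_n)$.*

PROOF. Take any sequence $F_n\in\mathcal F$. Inserting $h=\bar h\wedge n^{-1/2}$ in (1.2) shows that $r_n\to0$, so $k_*\to\infty$. By (3.2), $\Delta=O_P(k_*^{-1/2})$, and (2.5) gives $\hat h/h_*=O_P(1)$.

Suppose that $h_*/\hat h$ is not $O_P(1)$. Along a subsequence we then have $P(\hat h<\delta_nh_*)\ge\eta>0$ with $\delta_n\to0$. We may enlarge $\delta_n$ so that $\delta_nk_*\to\infty$, and assume that $\gamma(F_n)$ converges. Put $m=\delta_nh_*$ and fix $t>0$. For large $n$, the event $\hat h<m$ forces the plot to be monotone on $[m,me^t]$. On this interval, $\sqrt{nm}\,|\dot\gamma_h|\le\kappa\sqrt{\delta_n}\to0$ by (2.4). The rescaled slope therefore converges to $V'$, and the portmanteau theorem gives

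$$\eta\le2P(Z\ge0\text{ on }[0,t]).$$

By ergodicity the right-hand side tends to 0 as $t\to\infty$, a contradiction.

It now follows from (3.2), with $m$ a small multiple of $h_*$, that $N(\hat h)=O_P(k_*^{-1/2})$. The same bound holds for $\gamma_{\hat h}-\gamma_{h_*}$, by (2.4) if $\hat h\le h_*$ and by (2.5) otherwise. □

**THEOREM 3.2 (Limit distribution).** *Under the conditions of Theorem* 3.1, *let $F$ be fixed and let $h_*/\bar h\to0$. Suppose that $\sigma\dot\gamma_h$ is regularly varying at 0 with index $\tau>0$, for some sign $\sigma$. Put*

$$Y(s)=\frac{e^{\tau s}}{2\tau}+V(s),\qquad T=\sup\{s:Y'(s)\le0\}.$$

*Then $T$ is finite almost surely, $r_n\sqrt{k_*}\to1+1/(2\tau)$, and*

$$\big(\log(\hat h/h_*),\ \sigma\sqrt{k_*}(\hat\gamma_{n,\hat h}-\gamma)\big)\xrightarrow{\mathcal D}(T,Y(T)).$$

PROOF. By Karamata's theorem, $\gamma_h-\gamma\sim\dot\gamma_h/\tau$. Together with Lemma 2.1 this gives the limit of $r_n\sqrt{k_*}$. By Lemma 3.1 and the symmetry of $V$, the process $Y_n(s)=\sigma\sqrt{k_*}(\hat\gamma_{n,h_*e^s}-\gamma)$ and its derivative converge jointly to $(Y,Y')$.

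We have $Y'(s)=\frac12e^{\tau s}+e^{-s/2}Z(s)$. Almost surely, $Z(s)=o(s)$ as $s\to\infty$, and $Z(s)<-1$ for arbitrarily negative $s$. So $T$ is finite.

On a sufficiently short compact interval starting at $s_0$, the covariance of $Z(s)$ and $Z(s_0)$ is positive. Conditionally on the part of $Z$ independent of $Z(s_0)$, the minimum of $Y'$ over that interval is strictly increasing in $Z(s_0)$. It is therefore almost surely nonzero. Applying this to intervals with rational endpoints shows that $Y'$ takes negative values in every left neighborhood of $T$.

Consequently, on $\{T<s_1\}$, the left endpoint of the monotone run ending at $s_1$ equals $T$, and this functional is continuous at $(Y,Y')$ under locally uniform convergence. By (2.4) and (3.2), the probability that $Y_n'>0$ on $[s_1,\log(\bar h/h_*)]$ tends to 1 as $n\to\infty$ and then $s_1\to\infty$. The continuous mapping theorem completes the proof. □

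REMARK 3.1. If $|\dot\gamma_h|$ is regularly varying with positive index, then (CS) holds for small $h_0$. In that case $\bar h=1/\log n$ is admissible, and the limit does not depend on $\bar h$.

For example, let $\gamma\ne0$ and $\phi(u)=cu^\nu(1+A(u))$, with $A$ or $-A$ regularly varying of index $\tau>0$. Expanding (2.2) for the full estimator gives

$$\dot\gamma_h=c\nu M(1+\nu)h^\nu+\tau A(h)\Big\{(\gamma\vee0)M(1+\tau)-\tau\frac{M(\alpha+\nu+\tau)}{M(\alpha+\nu)}+o(1)\Big\}.$$

Under (CF), both theorems thus apply unless the leading terms vanish or cancel. For the Weibull law with shape parameter $1/c\ne1$, we have $\gamma=0$ and $\dot\gamma_h\sim(c-1)/\log^2h$, so Theorem 3.1 applies with small $h_0$.

## 4. Exploring the risk

From here on we use the positive part, and $\bar h<1$ is fixed. Let $\mathcal C=\mathcal C(c_1,c_2,\bar h)$ consist of the distributions that satisfy the following two conditions.

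(CC1) $0<c_1\le\phi(u)\le c_2/(1-u)$ for $0<u<1$.

(CC2) The function $s\mapsto\phi(e^s)$ is convex or concave on $(-\infty,\log\bar h)$.

Then $\phi$ is monotone on $(0,\bar h)$ and $\gamma=\phi(0+)>0$. Since $\gamma_h=\int_0^1\phi(hx)K(x)\,dx$, condition (CS) holds with $\kappa=1$ and $h_0=\bar h$.

For any $\bar h$ and suitable $c_1,c_2$, the class contains the Pareto laws, the Burr and generalized Pareto laws, for which $\phi(u)=\gamma/(1-u^\tau)$, and the Fréchet laws, for which $\phi(u)=\gamma\int_0^1(1-u)^{-y}dy$. It also allows slowly varying bias, as with $\phi(u)=\gamma+1/\log(e/u)$.

Put $J=(xK)'$, so that $Dg_1=-xJ$ and $\int_0^1J=0$. By (3.1), $Z=\gamma Z_p$, where

$$Z_p(s)=-e^{-s/2}\int_0^{e^s}J(ye^{-s})\,dW(y).\tag{4.1}$$

The spectral density of $Z_p$ is proportional to $|\int_0^1x^{z-1}J(x)dx|^2=|(1-z)M(z)|^2$ at $z=\frac12+i\omega$. Now $M(z)$ is proportional to $\prod_{j=0}^p(z+2j)^{-1}$, and $|1-z|=|z|$. The spectral density is therefore proportional to

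$$\prod_{j=1}^p(1+\omega^2/a_j^2)^{-1},\qquad a_j=2j+\tfrac12.\tag{4.2}$$

Hence the correlation function $\varrho_p$ is proportional to the convolution of the functions $e^{-a_j|s|}$. In particular, it is positive and integrable.

We use the inequality of Slepian (1962): for a centered Gaussian process with given variances, the probability of staying above a given function increases with the covariances. Events of this type for $Z_p$ are thus positively correlated. Put $\pi_p(t)=P(Z_p\ge0\text{ on }[0,t])$. The next lemma uses a standard change of measure; compare Aurzada and Dereich (2013).

**LEMMA 4.1.** *The persistence exponent $\theta_p=-\lim_{t\to\infty}t^{-1}\log\pi_p(t)$ exists and is finite, and $P(Z_p\ge1\text{ on }[0,1])>0$. For every $\theta<\theta_p$ there are $\delta,C>0$ such that*

$$P(Z_p\ge-\delta\text{ on }[0,t])\le Ce^{-\theta t},\qquad t\ge0.$$

PROOF. The function $s\mapsto\operatorname{Cov}(Z_p(s),\int_0^{t+1}Z_p)$ is at least $c$ on $[0,t]$, and its squared Cameron–Martin norm is at most $C(t+1)$. Shifts by its multiples preserve null sets, which proves the positivity claim.

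By Slepian's inequality, $\pi_p(t+t')\ge\pi_p(t)\pi_p(t')$. So the limit exists and is finite, and $\pi_p(t)\le e^{-\theta_pt}$. For $\lambda>1$, the Cameron–Martin formula and Hölder's inequality give

$$P(Z_p\ge-\delta\text{ on }[0,t])\le\pi_p(t)^{1/\lambda}\exp\{C\delta^2(t+1)/(\lambda-1)\}.$$

Choose $\lambda$ close to 1 and then $\delta$ small. □

The main step is to transfer this bound to finite samples.

**LEMMA 4.2.** *For every $0<\theta<\theta_p$ there is a $C$ such that*

$$P(\hat h\le h_*e^{-j})\le Ce^{-\theta j}\qquad\text{for all }j\ge0,\ n\ge2/\bar h\text{ and }F\in\mathcal C.$$

PROOF. The event is empty if $j>\log k_*$, and bounded $j$ can be absorbed in $C$. We may thus assume that $j\le\log k_*$ and that both $j$ and $k_*$ are large. Choose $\theta'\in(\theta,\theta_p)$, take $\delta$ from Lemma 4.1 for $\theta'$, and put $\eta=1-\theta/\theta'$. For a constant $j_0\ge\log4$, consider

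$$H=[h_*e^{-(1-\eta)j},\ h_*e^{-j_0}].$$

On $H$ we have $k=nh\ge k_*^\eta$. Let $m=h_*/2$ and $g=Dg_1$. By (2.6), the slope of the plot is

$$\hat L_g(h)=\dot\gamma_h-\phi(m)\int R_n(hx)\,dg(x)-\int\int_0^{R_n(hx)}\{\phi(hxe^y)-\phi(m)\}\,dy\,dg(x).\tag{4.3}$$

We multiply by $\sqrt k$ and treat the three terms in turn. By (2.4), the first is at most $e^{-j_0/2}$ in absolute value.

For the second, (2.6) with $\phi\equiv1$ gives

$$-\int R_n(hx)\,dg(x)=-\frac1k\sum_{i<k}J(i/k)E_i.$$

By Komlós, Major and Tusnády (1976), we can construct $W$ so that

$$\sup_{y\le k_*}\Big|\sum_{i\le y}E_i-y-W(y)\Big|\le C\log k_*$$

outside an event of probability $O(k_*^{-\theta})$. Integrate by parts, using that $J$ has bounded variation and integral zero. The second term becomes

$$\phi(m)\{Z_p(\log k)+O(k_*^{-\eta/2}\log k_*)\},$$

uniformly on $H$.

For the third, recall that $\dot\gamma_{h_*}=\int_0^1\dot\phi(h_*x)K(x)dx$. By (CC2), $\dot\phi$ has constant sign and $|\dot\phi|$ is nondecreasing. Hence, for $u\le m$,

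$$|\dot\phi(u)|\int_{1/2}^1K(x)\,dx\le|\dot\gamma_{h_*}|\le\tfrac12k_*^{-1/2},$$

and so $|\phi(v)-\phi(m)|\le Ck_*^{-1/2}\log(m/v)$ for $v\le m$. Outside an event of probability $O(k_*^{-\theta})$, we have

$$\xi_n\le k_*^\theta,\qquad\Gamma_n(h_*/4)\le m,\qquad\sup_{h\in H}\sqrt{nh}\,I_g(h)\le k_*^{1/4}.$$

The first statement follows from Daniels' formula. The others follow from Markov's inequality and (2.7) with large $q$, after dividing $H$ into $O(\log k_*)$ dyadic intervals. When all three hold, $v=hxe^y$ in (4.3) lies in $[hx/\xi_n,m]$, so that $\log(m/v)\le Cx^{-\varepsilon}\log k_*$. The third term is then $O(k_*^{-1/4}\log k_*)$.

Since $\phi(m)\ge c_1$, we can fix $j_0$ such that, for large $k_*$,

$$P\Big(\sup_{h\in H}\Big|\frac{\sqrt{nh}\,\hat L_g(h)}{\phi(m)}-Z_p(\log nh)\Big|>\delta\Big)\le Ck_*^{-\theta}\le Ce^{-\theta j}.$$

If $\hat h\le h_*e^{-j}$, the slope does not change sign on $H$. Outside the last event, either $Z_p$ or $-Z_p$ then stays above $-\delta$ on a fixed interval of length $(1-\eta)j-j_0$. By Lemma 4.1 this has probability at most $Ce^{-\theta'(1-\eta)j}=Ce^{-\theta j}$. □

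**THEOREM 4.1 (Critical moment).** *Consider the positive part with kernel $K_p$, $p\ge1$.*

(i) *If $0<q<2\theta_p$, there are $C$ and $n_0$, depending only on $p,q,c_1,c_2,\bar h$, such that*

$$E|\hat\gamma_{n,\hat h}-\gamma|^q\le Cr_n^q\qquad\text{for all }n\ge n_0\text{ and }F\in\mathcal C.$$

(ii) *Let $F\in\mathcal C$, with $|\phi-\gamma|$ regularly varying at 0 with index $\tau>0$. Then $E|\hat\gamma_{n,\hat h}-\gamma|^q/r_n^q\to\infty$ for every $q>2\theta_p$. The limit in Theorem* 3.2 *satisfies*

$$P(|Y(T)|>x)=x^{-2\theta_p+o(1)}\qquad(x\to\infty).$$

PROOF. (i) By (2.6) and (CC1), for $h\le\bar h$,

$$|\hat L_g(h)-L_g(h)|\le\frac{c_2I_g(h)}{1-\max\{\bar h,\Gamma_n(\bar h)\}}.$$

The variable $1-\Gamma_n(\bar h)$ has a beta distribution, and each of its negative moments is bounded for large $n$. By (2.7) and the Cauchy–Schwarz inequality, for each $q'\ge1$ and all large $n$,

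$$\Big\|\sup_{v\le h\le\bar h}\{|N(h)|+|\dot N(h)|\}\Big\|_{q'}\le C(nv)^{-1/2},\qquad 0<v\le\bar h.\tag{4.4}$$

If $k_*<2$, then $r_n>2^{-1/2}$, and (4.4) with $v=2/n$ suffices. So let $k_*\ge2$.

On $\{\hat h>h_*\}$, Lemma 2.1 bounds the error by $|\gamma_{h_*}-\gamma|+2\Delta+\sup_{h_*\le h\le\bar h}|N(h)|$. By (4.4) and dyadic summation, its $q$th moment is at most $Cr_n^q$.

On $\{\hat h\le h_*\}$, the error is at most $|\gamma_{h_*}-\gamma|+|N(\hat h)|$. Choose $\theta<\theta_p$ and $\lambda>1$ with $\theta/\lambda>q/2$. Split according to $e^{-j-1}<\hat h/h_*\le e^{-j}$, and use Hölder's inequality, (4.4) and Lemma 4.2. This gives

$$E|N(\hat h)|^q1\{\hat h\le h_*\}\le Ck_*^{-q/2}\sum_{j\ge0}e^{qj/2-\theta j/\lambda}\le Cr_n^q.$$

(ii) By dominated convergence, $\dot\gamma_h\sim\tau M(1+\tau)(\phi(h)-\gamma)$. Also $h_*\to0$, so Theorem 3.2 applies, with

$$Y'(s)=\tfrac12e^{\tau s}+\gamma e^{-s/2}Z_p(s).$$

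Choose $s_1>0$ such that the event $\{Z_p(s)\ge-e^{s/2}/(4\gamma)\text{ for all }s\ge s_1\}$ has positive probability. For $t\ge1$, let $A_t$ be its intersection with

$$\{Z_p\ge1\text{ on }[-t,1-t]\}\cap\{Z_p\ge0\text{ on }[1-t,s_1]\}.$$

By Slepian's inequality and Lemma 4.1, $P(A_t)\ge e^{-\theta_pt+o(t)}$. On $A_t$ we have $Y'>0$ on $[-t,\infty)$. Hence $T<-t$ and

$$Y(T)\le Y(-t)\le Y(0)-\gamma e^{(t-1)/2}.$$

As $Y(0)$ is Gaussian, $P(Y(0)>e^{t/4})$ is negligible compared with $P(A_t)$. It follows that $P(Y(T)<-x)\ge x^{-2\theta_p+o(1)}$. Thus $E|Y(T)|^q=\infty$ for $q>2\theta_p$, and Fatou's lemma proves the divergence. Part (i) and Fatou's lemma give $E|Y(T)|^q<\infty$ for $q<2\theta_p$, and Markov's inequality yields the upper bound for the tail. □

## 5. Comparison of the kernels

We need one exact persistence exponent. FitzGerald, Tribe and Zaboronski (2022, Section 3.1) proved that a power series with independent standard normal coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to $C\epsilon^{3/8}$. The exponent was obtained independently by Poplavskyi and Schehr (2018). After the substitution $x=\tanh s$, their result says that the stationary Gaussian process with correlation $\operatorname{sech}s$ has persistence exponent $3/8$.

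**THEOREM 5.1.** *The sequence $\theta_p$ is nonincreasing, and*

$$\theta_1=\frac52,\qquad\theta_3\le\frac{15}{16},\qquad\theta_p\ge\frac{3\sqrt{10}}{16}>\frac12\quad\text{for all }p\ge1.$$

PROOF. By (4.2), $\varrho_1(s)=e^{-5|s|/2}$. So $Z_1$ is distributed as a multiple of $e^{-5s/2}W(e^{5s})$, and the arcsine law gives $\pi_1(t)=\pi^{-1}\arcsin(e^{-5t/2})$.

For $p=3$, partial fractions in (4.2) yield, with $x=e^{-|s|}$,

$$\varrho_3(s)=x^{5/2}(143-130x^2+35x^4)/48.$$

Thus $96\{\varrho_3(s)\cosh(5s/2)-1\}$ equals $(143-130x^2+35x^4)(1+x^5)-96$. For $0\le x<1$, this can be written as

$$(1-x)^4\Big\{47+188x+340x^2+420x^3+380x^4+315x^5+\sum_{j\ge6}(80+40j)x^j\Big\},$$

which is positive. Hence $\varrho_3(s)\ge\operatorname{sech}(5s/2)$, and Slepian's inequality gives $\theta_3\le\frac52\cdot\frac38$.

A convolution of Laplace densities is a scale mixture of centered normal densities. So $\varrho_p(s)=Ee^{-Gs^2}$ for some random variable $G>0$. Since decreasing functions of $G$ are positively correlated,

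$$\tfrac12\{\varrho_p(s+u)+\varrho_p(s-u)\}\ge Ee^{-Gs^2}e^{-Gu^2}\ge\varrho_p(s)\varrho_p(u).$$

Integration against $e^{-a_{p+1}|u|}du$ gives $\varrho_{p+1}\ge\varrho_p$, whence $\theta_{p+1}\le\theta_p$.

Finally, as $p\to\infty$, the product (4.2) decreases to $|\Gamma(\frac54+\frac{i\omega}2)/\Gamma(\frac54)|^2$. This is proportional to the Fourier transform of $\operatorname{sech}^{5/2}s$. Therefore

$$\varrho_p(s)\le\operatorname{sech}^{5/2}s\le\operatorname{sech}(\sqrt{5/2}\,s).$$

The last step follows by integrating $\tanh(\lambda s)\le\lambda\tanh s$, valid for $\lambda\ge1$ and $s\ge0$. Slepian's inequality gives $\theta_p\ge\frac38\sqrt{5/2}$. □

Theorems 4.1 and 5.1 have the following consequence.

**COROLLARY 5.1.** *For the positive part and $F\in\mathcal C$:*

(i) *for every $p\ge1$, $E|\hat\gamma_{n,\hat h}-\gamma|=O(r_n)$, uniformly over $\mathcal C$;*

(ii) *for $p=1$, $E(\hat\gamma_{n,\hat h}-\gamma)^2=O(r_n^2)$, uniformly over $\mathcal C$;*

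(iii) *for $p\ge3$, $E(\hat\gamma_{n,\hat h}-\gamma)^2/r_n^2\to\infty$ whenever $|\phi-\gamma|$ is regularly varying at 0 with positive index.*

We have not determined whether $\theta_2>1$, so the order of the mean squared error for the biweight kernel remains open.

## 6. Comparison with other estimators

The benchmark $r_n$ was defined through a kernel estimator. We now show that on $\mathcal C$ it is a lower bound for all estimators, distribution by distribution. The formulation follows the local benchmarks of Cai and Low (2015) for convex regression.

**THEOREM 6.1.** *Let $n\bar h\ge2$ and $F\in\mathcal C(c_1,c_2,\bar h)$. There is an $\tilde F\in\mathcal C(c_1,1+c_2/(1-\bar h),\bar h)$ such that every estimator $T_n$ satisfies*

$$\max_{G\in\{F,\tilde F\}}P_G\Big(|T_n-\gamma(G)|\ge\tfrac14\max\{r_n(F),r_n(\tilde F)\}\Big)\ge\tfrac14e^{-4/c_1^2}.$$

PROOF. We may take $\phi(\bar h)=\phi(\bar h-)$. Let $v$ be the largest point of $(0,\bar h]$ with

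$$\int_0^v\{\phi(v)-\phi(u)\}^2du\le1/n.$$

If $|\phi(v)-\gamma|\ge(nv)^{-1/2}$, put $\tilde\gamma=\phi(v)$. This case always occurs when $v<\bar h$, because then equality holds above and $\phi$ is monotone. Otherwise $v=\bar h$, and we put $\tilde\gamma=\gamma+(nv)^{-1/2}$. In both cases,

$$d:=|\tilde\gamma-\gamma|=\max\{|\phi(v)-\gamma|,(nv)^{-1/2}\},\qquad\int_0^v(\phi(u)-\tilde\gamma)^2du\le4/n.$$

Let $\tilde F$ agree with $F$ below $Q(1-v)$ and have local index $\tilde\gamma$ on $(0,v)$. It belongs to the stated class. Inserting $h=v$ in (1.2) gives $r_n(F)\le2d$ and $r_n(\tilde F)\le d$.

At the point $\Lambda(u)$, $u<v$, the densities of $\log X_1$ under $F$ and $\tilde F$ are $u/\phi(u)$ and $(v/\tilde\gamma)\exp\{-(\Lambda(u)-\Lambda(v))/\tilde\gamma\}$. Since $\int_0^v(\Lambda(u)-\Lambda(v))du=\int_0^v\phi(u)du$, the Kullback–Leibler divergence equals

$$\int_0^v\Big\{\frac{\phi(u)}{\tilde\gamma}-1-\log\frac{\phi(u)}{\tilde\gamma}\Big\}du\le\int_0^v\frac{(\phi(u)-\tilde\gamma)^2}{\phi(u)\tilde\gamma}du\le\frac4{nc_1^2}.$$

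Any test between two laws with divergence at most $a$ has maximal error probability at least $e^{-a}/4$ [Tsybakov (2009), Theorem 2.2]. Apply this to the $n$-fold products and the test that selects the index closer to $T_n$. □

Suppose that $F\in\mathcal C$ also satisfies $|\phi(u)-\gamma|\le Lu^\tau$ on $(0,\bar h)$. Taking $h=\bar hn^{-1/(1+2\tau)}$ in (1.2), we obtain for the Epanechnikov kernel and $n\ge n_0$,

$$\{E(\hat\gamma_{n,\hat h}-\gamma)^2\}^{1/2}\le C(1+L)\,n^{-\tau/(1+2\tau)},$$

with $C$ and $n_0$ independent of $\tau$ and $L$. Under a power bound alone, adaptation to $\tau$ costs a factor $(\log\log n)^{\tau/(1+2\tau)}$; see Carpentier and Kim (2015) and Boucheron and Thomas (2015, Theorem 2.9). On $\mathcal C$ this cost disappears.

The rule does not replace the bootstrap in every respect. By Theorem 3.2, $\hat h/h_*$ has a random limit, so $\hat h$ has the optimal order but is not a consistent estimate of the optimal bandwidth. Also, our risk bounds and the lower bound concern the positive part only. For the full estimator we have proved the rate in probability and the limit distribution.
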